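# A Short Proof of Optimal Convergence for Distributed Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the error bound of Lin and Cevher for distributed multi-pass stochastic gradient methods (SGM) in a reproducing kernel Hilbert space (RKHS). The proof uses no concentration inequality. A leave-one-out recursion for trace moments compares the population norm with the empirical one, and each error term is then estimated directly. The resulting bound gives minimax rates without the earlier logarithmic factor. We also show that the original statement is false when the local machines run far beyond the optimal stopping time. We prove it for all parameter values with one more entry in its prefactor, and exactly as printed whenever the sum of the step-sizes is at most the local sample size.

## 1. Introduction

Kernel methods estimate a regression function from $N$ examples by searching in an RKHS. Their statistical behaviour is well understood for kernel ridge regression (KRR) (Smale and Zhou, 2007; Caponnetto and De Vito, 2007), spectral algorithms (SA) (Bauer et al., 2007) and multi-pass SGM (Lin and Rosasco, 2017). Their cost can be reduced by splitting the data among $m$ machines and averaging the local estimators (Zhang et al., 2015).

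Lin and Cevher (2020, Theorem 1) bounded the generalization error of this scheme when each machine runs mini-batch SGM. Their theorem covers every source exponent, includes targets outside the RKHS, and requires no minimal sample size. Its proof combines Bernstein inequalities for vectors and operators, inequalities for fractional powers of operators, a four-term splitting of the bias, and two earlier lemmas on SGM.

In this paper we replace these tools by one moment lemma and three direct estimates. The lemma extends an exchangeability argument of Mourtada and Rosasco (2022) from the first trace moment to all of them. The extension is possible because, in a suitable basis, adding one sample point only rescales the entries of a nonnegative tridiagonal matrix.

Our contributions are the following.

- We give an elementary proof that imports no result from learning theory and treats all source exponents together.
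- The bound is sharper. The factor $\log t$ and the term $\|f_\rho\|_\infty$ disappear.
- We correct the original statement. Its prefactor is a maximum that lacks one entry, which matters only for very long runs. An example shows that this entry is necessary and sharp for every source exponent $\zeta\ge1$.

Section 2 fixes the setting. Sections 3 and 4 state the results for SGM and SA, and Section 5 relates them to earlier work. Section 6 contains the proofs. The appendix contains a small refinement and the example.

## 2. The Learning Problem

Let $\rho$ be a probability measure on $X\times\mathbb R$, where $X$ is a compact metric space. Write $\rho_X$ for its marginal, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=\mathbb E[y\mid x]$. The excess square risk of a function $f$ is $\|f-f_\rho\|_\rho^2$.

Let $K$ be a continuous positive semidefinite kernel with separable RKHS $H$, and put $K_x=K(x,\cdot)$. The integral operator on $L^2(\rho_X)$ is $\mathcal Lf=\int f(x)K_x\,d\rho_X(x)$. We observe $N=mn$ independent examples from $\rho$.

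## 3. Distributed Stochastic Gradient Methods

We describe the algorithm, state our bound, and then derive the form given by Lin and Cevher.

### 3.1 The Algorithm

The data are divided at random into $m$ parts of size $n$. A machine holding $(x_i,y_i)_{i=1}^n$ starts from $f_0=0$ and computes

$$
f_{k+1}=f_k-\frac\eta b\sum_{l=1}^b\big(f_k(x_{j_{k,l}})-y_{j_{k,l}}\big)K_{x_{j_{k,l}}},\qquad 0\le k<T .
$$

All indices $j_{k,l}$, on all machines, are independent and uniform on $\{1,\dots,n\}$. The output $\bar f_t$ is the average of the $m$ local iterates after $t$ steps. Lin and Cevher call it $\bar f_{t+1}$.

### 3.2 Generalization Properties

**Assumption 1.** For some $\kappa\ge1$ and $M,\sigma\ge0$, we have $K(x,x)\le\kappa^2$ for all $x$, and almost surely $\mathbb E[y^2\mid x]\le M^2$ and $\operatorname{Var}(y\mid x)\le\sigma^2$.

Throughout, $1\le t\le T$, $\tau=\eta t$, and

$$
0<\eta\kappa^2\le\frac1{4\log T}\wedge1. \tag{1}
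$$

The bound by $1$ matters only for $T=1$, and is also a standing convention in the original proof. The simplest consequence of our analysis is the following.

**Corollary 1.** Under Assumption 1, let $f_\rho\in H$ and $m\le\sqrt N/\log N$. If $\tau\asymp\sqrt N$ and $\eta/b=O(m/\sqrt N)$, then $\mathbb E\|\bar f_t-f_\rho\|_\rho^2=O(N^{-1/2})$.

The general result uses the usual source and capacity conditions.

**Assumption 2.** For some $\zeta,R>0$, we have $f_\rho=\mathcal L^\zeta g$ with $\|g\|_\rho\le R$.

**Assumption 3.** For some $\gamma\in[0,1]$ and $c_\gamma>0$, we have $\mathcal N(\mu):=\operatorname{tr}(\mathcal L(\mathcal L+\mu)^{-1})\le c_\gamma\mu^{-\gamma}$ for all $\mu>0$.

The symbol $\lesssim$ hides a constant depending only on $\kappa,\zeta,c_\gamma$. Put

$$
\ell=1\vee\gamma\log n,\qquad \alpha=(2\zeta-1)_+\wedge1,\qquad D=1+\frac{\ell\tau}n,\qquad \Gamma=\frac{\tau^{(2\zeta-1)_+}}{n^\alpha}.
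$$

**Theorem 1.** Under Assumptions 1–3 and (1),

$$
\mathbb E\|\bar f_t-f_\rho\|_\rho^2\lesssim D(1+\Gamma)\frac{R^2}{\tau^{2\zeta}}+\Big(1+\frac\tau n\Big)\frac{\sigma^2\tau^\gamma}N+D\,\frac{M^2\eta}{mb}. \tag{2}
$$

The three terms bound the bias, the sample variance and the computational variance. Balancing them gives the following rates.

**Corollary 2.** In the setting of Theorem 1, let $\beta=1/((2\zeta+\gamma)\vee1)$, $\tau\asymp N^\beta$ and $\eta/(mb)=O(N^{-2\zeta\beta})$.

1. Let $2\zeta+\gamma>1$. If $m=1$, or if $\zeta\le1$ and $m\le N^{1-\beta}/\log N$, the error is $O(N^{-2\zeta/(2\zeta+\gamma)})$.
2. If $2\zeta+\gamma\le1$ and $m=1$, the error is $O(N^{-2\zeta}(1\vee\gamma\log N))$.

This covers all the parameter choices in the SGM corollaries of Lin and Cevher, and removes their factor $\log N$ in the first case.

### 3.3 The Bound of Lin and Cevher

For $\theta\in[0,1]$, let $\tilde\lambda=n^{\theta-1}$, $Q=1\vee[\gamma(\theta^{-1}\wedge\log n)]$, and

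$$
P=\begin{cases}(\tilde\lambda\tau)^2\vee Q^{2\zeta\vee1}\vee\log t,&\zeta\le1,\\[4pt]
(\tilde\lambda\tau)^{2\zeta}\vee Q\vee\dfrac{\tau^{2\zeta-1}}{n^{(\zeta-1/2)\wedge1}}\vee\log t,&\zeta>1.\end{cases}
$$

Their Theorem 1 asserts that

$$
\mathbb E\|\bar f_t-f_\rho\|_\rho^2\lesssim P\left[\frac{R^2}{\tau^{2\zeta}}+\frac{\sigma^2}{N\tilde\lambda^\gamma}+\frac{M^2\eta}{mb}\right], \tag{3}
$$

except that their constant may also depend on $\|\mathcal L\|$, and $R$ is replaced by $R+\|f_\rho\|_\infty$ when $\zeta<1/2$.

**Corollary 3.** In the setting of Theorem 1, let $P_*=\ell\tau\Gamma/n$.

1. For all parameter values, (3) holds with $P\vee P_*$ in place of $P$.
2. Inequality (3) holds unchanged if $\tau\le n$. It also holds unchanged if $\zeta\le1$ and $n^{2\theta}(\tau/n)^{1-\alpha}\ge\ell$.

The additional entry cannot be avoided in general.

**Proposition 1.** Fix $\zeta\ge1$. For infinitely many $n$, there is a problem satisfying Assumptions 1–3 with $\kappa^2=c_\gamma=2$, $\gamma=M=1$, $\sigma=0$, $R=2^\zeta$ and $\|\mathcal L\|=1/2$ that has the following property. For $m=b=1$, $T=t$ and $\eta=t^{-(2\zeta+1)/(2\zeta+2)}$,

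$$
\liminf_{t\to\infty}\mathbb E\|\bar f_t-f_\rho\|_\rho^2\ge\frac{\log n}{360\,n^2}.
$$

Along this sequence (1) eventually holds, $\tau\to\infty$, and $\eta\tau^{2\zeta}\to0$. For $\theta=0$, the right side of (3) therefore tends to $R^2n^{-2\zeta}$, so (3) fails for every $\zeta\ge1$. With $P\vee P_*$ the limit is $R^2n^{-2}\log n$, which matches the lower bound.

The discrepancy can be seen in the proof of Proposition 2 of Lin and Cevher. There a power of $Q$ multiplies a power of $1\vee\tilde\lambda\tau$, but the statement records their maximum. Since $\ell\le Qn^\theta$, we have $P_*\le Q\cdot\tilde\lambda\tau\cdot\Gamma$. Hence Corollary 3 implies, for all parameter values, the version of (3) in which the entries of $P$, each taken to be at least $1$, are multiplied.

## 4. Distributed Spectral Algorithms

The same proof applies to SA. Fix $\lambda>0$ and $q=\lceil\zeta\rceil$. Suppose that a function $G$ and its residual $r(x)=1-xG(x)$ satisfy

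$$
|G(x)|\le\frac F{x+\lambda},\qquad |r(x)|\le F\,(1+x/\lambda)^{-q},\qquad 0\le x\le\kappa^2. \tag{4}
$$

These are the standard conditions for a filter of qualification $q$. Each machine returns $G(A)\frac1n\sum_iy_iK_{x_i}$, where $A=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$.

**Theorem 2.** Under Assumptions 1–3 and (4), the expected excess risk of the averaged estimator is bounded by the first two terms of (2), with $\tau=1/\lambda$ and a constant that also depends on $F$.

## 5. Discussion

We know of no proof of (3) other than the original one. The table compares its ingredients with ours.

| Step | Lin and Cevher (2020) | This paper |
|---|---|---|
| Comparing norms | Operator Bernstein inequality, then integration of tail bounds | Leave-one-out recursion |
| Bias | Four terms, three regimes, the Cordes inequality, perturbation of operator powers, two further tail bounds | One truncation and one telescoping identity |
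| Computational variance | Two lemmas of Lin and Rosasco (2017), one of them a last-iterate risk bound | One self-bounding recursion |

We keep the error decomposition of Lin and Rosasco (2017), in the form used by Lin and Cevher, and their martingale expansion of SGM around the gradient method. The sample variance computation is standard. So is truncating the target in the eigenbasis of $\mathcal L$; see Caponnetto (2006).

The closest method is that of Mourtada and Rosasco (2022), who treat well-specified KRR. The case $p=1$ of (7) below is essentially their Lemma 2. Our addition is the step to higher $p$, which uses the tridiagonalization of Lanczos (1950). Bounding a norm by high trace moments is classical in random matrix theory. Sun and Wu (2020) use leave-one-out arguments for distributed KRR and obtain capacity-independent rates. Appendix A is a stability argument in the manner of Bousquet and Elisseeff (2002).

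For SGM, Pillaud-Vivien et al. (2018) and Mücke et al. (2019) study averaged iterates, and Lin et al. (2025) study the last iterate under Gaussian design. Absorbing a harmonic sum by a step-size of order $1/\log T$ is a known device; see Varre et al. (2021). We remove the logarithm from the error by comparing each gradient-method residual with the final one.

One question remains open. For $\zeta<1$, Corollary 3 gives (3) unchanged outside the window

$$
n<\tau<n\,\ell^{1/(1-\alpha)},\qquad\tilde\lambda<\sqrt\ell/n .
$$

Inside it, our prefactor may exceed $P$ by a factor of at most $\ell$. We do not decide whether $P_*$ can be dropped there. The original argument does not decide it either, for the reason given in Section 3.3.

## 6. Proofs

### 6.1 Notations

We work on one machine and put $\lambda=1/\tau$, $K_i=K_{x_i}$, and

$$
\mathcal T=\mathbb E[K_x\otimes K_x],\qquad A=\frac1n\sum_{i=1}^nK_i\otimes K_i,\qquad A'=A-\frac1nK_n\otimes K_n .
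$$

These are positive operators on $H$ with trace at most $\kappa^2$. Let $(\omega_j,\psi_j)$ be the eigenpairs of $\mathcal T$ with $\omega_j>0$, the $\psi_j$ being orthonormal in $H$. The $\omega_j$ are also the nonzero eigenvalues of $\mathcal L$, with orthonormal eigenfunctions $\psi_j/\sqrt{\omega_j}$.

For $a\in\mathbb R^n$, let $\|a\|_n^2=\frac1n\sum_ia_i^2$ and $S^*a=\frac1n\sum_ia_iK_i$. For a function $a$, the same notation refers to its values $a_i=a(x_i)$. The map $S^*$ is the adjoint of the sampling map $S:H\to\mathbb R^n$, and $A=S^*S$.

For $u\in H$ we have $\|u\|_\rho^2=\langle u,\mathcal Tu\rangle$ and $\|u\|_n^2=\langle u,Au\rangle$. Therefore

$$
\|u\|_\rho^2\le\Delta\|u\|_*^2,\quad\text{where}\quad\|u\|_*^2=\|u\|_n^2+\lambda\|u\|_H^2,\quad\Delta=\|\mathcal T^{1/2}(A+\lambda)^{-1}\mathcal T^{1/2}\|. \tag{5}
$$

Expectation over the sampled indices, given the data, is written $\mathbb E_J$.

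### 6.2 Error Decomposition

Let $g_k=\mathbb E_Jf_k$ and $h_k=\mathbb E[g_k\mid x_1,\dots,x_n]$. Then $g_{k+1}=g_k-\eta(Ag_k-S^*y)$, so

$$
g_t=G(A)S^*y,\qquad h_t=G(A)S^*f_\rho,\qquad G(x)=\eta\sum_{k=0}^{t-1}(1-\eta x)^k .
$$

On $[0,\kappa^2]$ we have $0\le G(x)\le\min(1/\lambda,1/x)$ and $0\le r(x)=(1-\eta x)^t\le e^{-x/\lambda}$. Thus (4) holds with $F$ depending only on $q$.

Across machines, the differences $f_t-g_t$ are independent and centred given the data. The differences $g_t-h_t$ are independent and centred given the inputs. Expanding the square, and applying Jensen's inequality to the average of the $h_t$, gives

$$
\mathbb E\|\bar f_t-f_\rho\|_\rho^2\le\mathbb E\|h_t-f_\rho\|_\rho^2+\frac1m\mathbb E\|g_t-h_t\|_\rho^2+\frac1m\mathbb E\|f_t-g_t\|_\rho^2. \tag{6}
$$

### 6.3 Comparing the Norms

**Lemma 1.** For every $\mu>0$ and every integer $p\ge1$,

$$
\pi_p:=\mathbb E\operatorname{tr}\big[(\mathcal T(A'+\mu)^{-1})^p\big]\le\Big(1+\frac{\kappa^2}{n\mu}\Big)^{p(p+1)/2}\mathcal N(\mu). \tag{7}
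$$

Consequently, under Assumption 3, for every deterministic $a\in L^2(\rho_X)$,

$$
(\mathbb E\Delta^2)^{1/2}\lesssim D,\qquad\mathbb E\big[\Delta\|a\|_n^2\big]\lesssim D\|a\|_\rho^2. \tag{8}
$$

*Proof.* Put $U=(A+\mu)^{-1}$, $V=(A'+\mu)^{-1}$ and $c=1+\kappa^2/(n\mu)$. We first show that, for every integer $p\ge0$,

$$
\langle K_n,V(\mathcal TV)^pK_n\rangle\le c^{p+1}\langle K_n,U(\mathcal TU)^pK_n\rangle. \tag{9}
$$

Let $w=V^{1/2}K_n$, which we may assume is nonzero. Let $W=V^{1/2}\mathcal TV^{1/2}$ and $B=(I+w\otimes w/n)^{-1}$. Then $U=V^{1/2}BV^{1/2}$, and (9) reads

$$
\langle w,W^pw\rangle\le c^{p+1}\langle w,B(WB)^pw\rangle .
$$

Apply Gram–Schmidt to $w,Ww,W^2w,\dots$, stopping if the vectors become dependent. The resulting vectors $e_1,e_2,\dots$ span a subspace invariant under $W$ and $B$. Each $We_j$ lies in the span of $e_1,\dots,e_{j+1}$, with a positive coefficient on $e_{j+1}$ when that vector exists. Since $W$ is self-adjoint and positive, its matrix is tridiagonal with nonnegative entries.

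The matrix of $B$ is diagonal. Its diagonal entries are $(1+\|w\|_H^2/n)^{-1},1,1,\dots$, all at least $1/c$. Hence $B(WB)^p\ge c^{-p-1}W^p$ entrywise, and the $(1,1)$ entry gives (9).

Now take expectations in (9). On the left, $x_n$ is independent of $V$. On the right, $U$ is symmetric in the sample, so we may replace $K_n$ by $K_i$ and average over $i$. This gives

$$
\pi_{p+1}\le c^{p+1}\,\mathbb E\operatorname{tr}\big[U^{1/2}AU^{1/2}\,(U^{1/2}\mathcal TU^{1/2})^p\big].
$$

For $p\ge1$ the last expectation is at most $\pi_p$, because $U^{1/2}AU^{1/2}\preceq I$ and $\mathcal T^{1/2}U\mathcal T^{1/2}\preceq\mathcal T^{1/2}V\mathcal T^{1/2}$.

For $p=0$ it equals $\mathbb E\operatorname{tr}\varphi(A)$, where $\varphi(x)=x/(x+\mu)$ is concave. Jensen's inequality gives $\mathbb E\langle\psi,\varphi(A)\psi\rangle\le\varphi(\langle\psi,\mathcal T\psi\rangle)$ for each unit vector $\psi$. Summing over an eigenbasis of $\mathcal T$ bounds the expectation by $\mathcal N(\mu)$. Induction proves (7).

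For (8), define $\Delta'$ like $\Delta$ with $A'$ in place of $A$, so that $\Delta\le\Delta'$. Choose $p=\lceil2\ell\rceil$ and $\mu=\lambda+p\kappa^2/n$. Then $c^{(p+1)/2}\le e$ and $\mathcal N(\mu)^{1/p}\le(c_\gamma n^\gamma)^{1/p}\lesssim1$. Since $(A'+\lambda)^{-1}\preceq(\mu/\lambda)V$ and $p\ge2$,

$$
(\mathbb E\Delta'^2)^{1/2}\le\frac\mu\lambda\,\pi_p^{1/p}\lesssim D .
$$

Finally, symmetry and independence give

$$
\mathbb E[\Delta\|a\|_n^2]=\mathbb E[\Delta\,a(x_n)^2]\le\mathbb E[\Delta']\,\|a\|_\rho^2.\qquad\blacksquare
$$

### 6.4 Estimating Bias

**Proposition 2.** We have

$$
\mathbb E\|h_t-f_\rho\|_\rho^2\lesssim D(1+\Gamma)R^2\lambda^{2\zeta},\qquad\mathbb E\|h_t-f_\rho\|_n^2\lesssim(1+\Gamma)R^2\lambda^{2\zeta}.
$$

*Proof.* By Assumption 2, $f_\rho=\sum_jc_j\omega_j^{\zeta-1/2}\psi_j$ in $L^2(\rho_X)$, with $\sum_jc_j^2\le R^2$. Let $u\in H$ be the sum of the finitely many terms with $\omega_j\ge\lambda$, and let $a=f_\rho-u$. Then $\|a\|_\rho\le R\lambda^\zeta$ and

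$$
h_t-f_\rho=G(A)S^*a-r(A)u-a .
$$

By (4), $\|G(A)S^*a\|_*^2\le\|(A+\lambda)G(A)^2A\|\,\|a\|_n^2\lesssim\|a\|_n^2$. So (5) and (8) give

$$
\mathbb E\|h_t-f_\rho\|_\rho^2\lesssim DR^2\lambda^{2\zeta}+\mathbb E\big[\Delta\|r(A)u\|_*^2\big]. \tag{10}
$$

Put $\nu=\lambda\vee n^{-1}$, $B=I+A/\nu$ and $v_k=(I+\mathcal T/\nu)^{-k}u$. Iterating $v_{k-1}=Bv_k+\nu^{-1}(\mathcal T-A)v_k$ yields

$$
u=B^qv_q+\frac1\nu\sum_{k=1}^qB^{k-1}(\mathcal T-A)v_k .
$$

By (4) and $\nu\ge\lambda$, we have $\|r(A)u\|_*^2\lesssim\lambda\|B^{1/2-q}u\|_H^2$. Negative powers of $B$ are contractions, so

$$
\|r(A)u\|_*^2\lesssim\frac\lambda\nu\big(\|v_q\|_n^2+\nu\|v_q\|_H^2\big)+\frac\lambda{\nu^2}\sum_{k=1}^q\|(\mathcal T-A)v_k\|_H^2. \tag{11}
$$

The $v_k$ are deterministic, and the numbers

$$
\beta_k^2:=\|v_k\|_\rho^2+\nu\|v_k\|_H^2=\sum_{\omega_j\ge\lambda}c_j^2\,\omega_j^{2\zeta-1}\frac{\nu^{2k}}{(\omega_j+\nu)^{2k-1}}
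$$

are nonincreasing in $k$.

For $k\ge1$, the vector $(A-\mathcal T)v_k$ is the mean of $n$ independent copies of the centred vector $\xi=v_k(x)K_x-\mathcal Tv_k$. We have $\mathbb E\|\xi\|_H^2\le\kappa^2\beta_1^2$ and $\|\xi\|_H^2\le4\kappa^4\|v_k\|_H^2\le4\kappa^4n\beta_1^2$. Expanding the fourth power,

$$
\mathbb E\|(\mathcal T-A)v_k\|_H^4\le\frac{3(\mathbb E\|\xi\|_H^2)^2}{n^2}+\frac{\mathbb E\|\xi\|_H^4}{n^3}\lesssim\frac{\beta_1^4}{n^2}.
$$

Multiply (11) by $\Delta$, and use (8) and the Cauchy–Schwarz inequality:

$$
\mathbb E\big[\Delta\|r(A)u\|_*^2\big]\lesssim D\Big(\frac{\lambda\beta_q^2}\nu+\frac{\lambda\beta_1^2}{n\nu^2}\Big).
$$

If $\nu=\lambda$, the first term in parentheses is at most $R^2\lambda^{2\zeta}$, because $q\ge\zeta$. If $\nu=1/n$, it is at most the second term. For the second term, $\omega_j+\nu\ge\omega_j^\alpha n^{\alpha-1}$ and $\lambda\le\omega_j\le\kappa^2$ give

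$$
\frac{\lambda\beta_1^2}{n\nu^2}\le\frac\lambda{n^\alpha}\sum_{\omega_j\ge\lambda}c_j^2\,\omega_j^{2\zeta-1-\alpha}\lesssim\frac{R^2\lambda^{2\zeta\wedge1}}{n^\alpha}=\Gamma R^2\lambda^{2\zeta}.
$$

Together with (10), this proves the first bound. Since $\|\cdot\|_n\le\|\cdot\|_*$, the same computation with $1$ in place of $\Delta$ and $D$ proves the second. $\blacksquare$

### 6.5 Estimating Sample Variance

**Proposition 3.** We have $\mathbb E\|g_t-h_t\|_\rho^2\lesssim(1+\tau/n)\,\sigma^2\tau^\gamma/n$.

*Proof.* Given the inputs, $g_t-h_t=\frac1n\sum_i(y_i-f_\rho(x_i))G(A)K_i$ is a sum of independent centred terms. By (4), $G(A)^2A\preceq F^2(A+\lambda)^{-1}\preceq F^2(A'+\lambda)^{-1}$. Hence

$$
\mathbb E\|g_t-h_t\|_\rho^2\le\frac{\sigma^2}n\mathbb E\operatorname{tr}\big[\mathcal TG(A)^2A\big]\lesssim\frac{\sigma^2}n\mathbb E\operatorname{tr}\big[\mathcal T(A'+\lambda)^{-1}\big].
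$$

Apply (7) with $p=1$ and $\mu=\lambda$, and then Assumption 3. $\blacksquare$

### 6.6 Estimating Computational Variance

**Proposition 4.** We have $\mathbb E\|f_t-g_t\|_\rho^2\lesssim DM^2\eta/b$.

*Proof.* Fix the data, and put $d_k=f_k-g_k$ and $\varepsilon=\eta\kappa^2/b\le1$. Then $d_0=0$ and $d_{k+1}=(I-\eta A)d_k+\eta\xi_k$, where $\xi_k$ is the full gradient minus the mini-batch gradient at $f_k$.

Given the past, $\xi_k$ is a mean of $b$ independent centred vectors. So, for any bounded operator $\Phi$ depending only on the data,

$$
\mathbb E_J\|\Phi d_t\|_H^2\le\frac{\eta^2}{bn}\sum_{k=0}^{t-1}\sum_{i=1}^n\mathbb E_J\big[(f_k(x_i)-y_i)^2\big]\,\|\Phi(I-\eta A)^{t-1-k}K_i\|_H^2. \tag{12}
$$

First take $\Phi=A^{1/2}$, and let $c_{ki}=\eta\|A^{1/2}(I-\eta A)^{t-1-k}K_i\|_H^2$. For $x\in[0,1]$, the numbers $x(1-x)^{2j}$, $j\ge0$, are nonincreasing and have sum at most $1$. Therefore

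$$
\sum_{k=0}^{t-1}c_{ki}\le\kappa^2,\qquad c_{ki}\le\frac{\kappa^2}{t-k}. \tag{13}
$$

The residuals $w_k=Sg_k-y=-(I-\eta SS^*)^ky$ satisfy

$$
\|w_k\|_n\le\|y\|_n,\qquad\|w_k-w_t\|_n\le\frac{t-k}t\|y\|_n,
$$

because $0\le z^k-z^t\le1-k/t$ for $z\in[0,1]$ and $k\le t$. Moreover,

$$
(f_k(x_i)-y_i)^2\le4w_{t,i}^2+4(w_{k,i}-w_{t,i})^2+2d_k(x_i)^2 .
$$

Insert this in (12). Use the first bound of (13) for the first summand, and the second bound for the other two. With $V_k=\mathbb E_J\|d_k\|_n^2$, we obtain, for every $t\le T$,

$$
V_t\le8\varepsilon\|y\|_n^2+2\varepsilon\sum_{k=1}^{t-1}\frac{V_k}{t-k}.
$$

Since $1/j\le\log_2(1+1/j)$, condition (1) gives

$$
2\varepsilon\sum_{j=1}^{t-1}\frac1j\le2\varepsilon\log_2T\le\frac1{2\log2}<\frac34.
$$

By induction, $V_t\le32\varepsilon\|y\|_n^2$ for all $t\le T$.

It follows that $\mathbb E_J\|Sf_k-y\|_n^2=\|w_k\|_n^2+V_k\le33\|y\|_n^2$. Taking $\Phi=I$ in (12), and recalling $\lambda\eta t=1$, gives $\lambda\,\mathbb E_J\|d_t\|_H^2\le33\varepsilon\|y\|_n^2$. Thus $\mathbb E_J\|d_t\|_*^2\le65\varepsilon\|y\|_n^2$.

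Since $\Delta$ depends only on the inputs, (5) and (8) yield

$$
\mathbb E\|d_t\|_\rho^2\le65\varepsilon M^2\,\mathbb E\Delta\lesssim DM^2\eta/b.\qquad\blacksquare
$$

### 6.7 Deriving Total Errors

**Proof of Theorems 1 and 2.** Insert Propositions 2–4 into (6). For SA the last term of (6) is absent, and Propositions 2 and 3 used only the properties (4) of $G$. $\blacksquare$

**Proof of Corollaries 1 and 2.** In the first case of Corollary 2, both $D$ and $\Gamma$ are $O(1)$. In the second, $D=O(\ell)$ and $\Gamma=1$. Substitution in (2) gives the rates. Corollary 1 is the case $\zeta=1/2$, $\gamma=1$, $c_\gamma=\kappa^2$. $\blacksquare$

**Proof of Corollary 3.** Put $s=\tau/n$. We have $s\le\tilde\lambda\tau$ and $(1\vee\tilde\lambda\tau)^2\le P$. Hence $(1+s)\tau^\gamma\le2P\tilde\lambda^{-\gamma}$, which handles the sample variance.

For the other two terms, note that

$$
D\le D(1+\Gamma)=1+\Gamma+\ell s+P_* .
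$$

Here $\Gamma\le P$, since $\Gamma=s^\alpha$ for $\zeta\le1$ and $\Gamma=\tau^{2\zeta-1}/n$ for $\zeta>1$. If $s>1$, then $\Gamma\ge1$ and so $\ell s\le P_*$. If $s\le1$, then $\tau\le t$ gives

$$
s\log n=s\log\tau+s\log(1/s)\le\log t+1,
$$

and so $\ell s\le2P$. This proves part 1.

For $\zeta\le1$ we have $P_*=\ell s^{1+\alpha}$. This is at most $2P$ if $s\le1$, and at most $n^{2\theta}s^2=(\tilde\lambda\tau)^2$ if $n^{2\theta}s^{1-\alpha}\ge\ell$. For $\zeta>1$ and $s\le1$ we have $D\le3P$, and Lemma 2 in Appendix A removes the factor $D$ from the bias. This proves part 2. $\blacksquare$

## Appendix A. A Refinement for Smooth Targets

The next lemma is used only in part 2 of Corollary 3.

**Lemma 2.** If $\zeta>1$ and $\tau\le n$, then $\mathbb E\|h_t-f_\rho\|_\rho^2\lesssim(1+\Gamma)R^2\tau^{-2\zeta}$.

*Proof.* Here we may take $f_\rho\in H$. Let $e_k=f_\rho-h_k=(I-\eta A)^kf_\rho$ and $e_k'=(I-\eta A')^kf_\rho$. Put $\epsilon_k^2=\mathbb E[e_k(x_n)^2]=\mathbb E\|e_k\|_n^2$. Subtracting the two recursions gives

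$$
e_t'-e_t=\frac\eta n\sum_{k=0}^{t-1}e_k(x_n)(I-\eta A')^{t-1-k}K_n .
$$

Hence $\|e_t'-e_t\|_\infty\le\frac{\eta\kappa^2}n\sum_{k<t}|e_k(x_n)|$. Since $e_t'$ is independent of $x_n$, we have $\mathbb E\|e_t'\|_\rho^2=\mathbb E[e_t'(x_n)^2]$. Two applications of the triangle inequality now give

$$
(\mathbb E\|e_t\|_\rho^2)^{1/2}\le\epsilon_t+\frac{2\kappa^2}n\,\eta\sum_{k=0}^{t-1}\epsilon_k .
$$

We always have $\epsilon_k\le\|f_\rho\|_\rho\lesssim R$. For $k\ge1$, the second bound of Proposition 2, applied at time $k$, gives $\epsilon_k\lesssim R\big((\eta k)^{-\zeta}+(n\eta k)^{-1/2}\big)$. Therefore

$$
\eta\sum_{k=0}^{t-1}\epsilon_k\lesssim R\Big(\eta+\int_0^\infty(1\wedge x^{-\zeta})\,dx+\sqrt{\tau/n}\Big)\lesssim R .
$$

The claim follows because $n^{-2}\le(n\tau)^{-1}=\Gamma\tau^{-2\zeta}$. $\blacksquare$

## Appendix B. Proof of Proposition 1

Let $d$ be large and $n=\lceil2d\log(2d)\rceil\le d^2$. Let $X$ consist of two disjoint blocks $X_1$ and $X_2$, of sizes $2n$ and $d$. Each block has mass $1/2$, spread uniformly. Let $\phi$ equal $\sqrt{1-n/d^2}$ on $X_1$ and $\sqrt n/d$ on $X_2$. Set $y=\phi(x)$ and

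$$
K(x,x')=\phi(x)\phi(x')+\sum_{l=1}^2\mathbf 1_{\{x,x'\in X_l\}}\Big(\mathbf 1_{\{x=x'\}}-\frac1{|X_l|}\Big).
$$

The space $H$ consists of the functions $c\phi+v$ in which $v$ sums to zero on each block, with squared norm $c^2+\sum_xv(x)^2$. We have $K(x,x)\le2$, $|\phi|\le1$ and $\mathcal L\phi=\phi/2$. The other eigenvalues of $\mathcal L$ are $0$ and $1/(2|X_l|)$. So the assumptions hold with the stated constants.

As $\eta t\to\infty$, the function $\phi-h_t=(I-\eta A)^t\phi$ converges to the orthogonal projection $e$ of $\phi$ onto the functions in $H$ that vanish on the sample. By Jensen's inequality, it suffices to show that $\mathbb E\|e\|_\rho^2\ge\log n/(360n^2)$.

Let $Z$ count the unsampled points of $X_2$. Then $\mathbb EZ=d(1-\frac1{2d})^n\to\frac12$ and $\mathbb E[Z(Z-1)]\le(\mathbb EZ)^2$. Thus, for large $d$,

$$
\Pr(Z=1)\ge\mathbb EZ-\mathbb E[Z(Z-1)]\ge\tfrac15 .
$$

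Suppose that $Z=1$, and call the unsampled point $x_*$. Let $u$ equal $\sqrt n$ at $x_*$, equal $2\phi$ at $n$ unsampled points of $X_1$, and vanish elsewhere. It has the same block sums as $\phi$. Therefore $u\in H$, $\langle u,\phi\rangle=1$, and $\|u\|_H^2\le1+\sum_xu(x)^2\le6n$.

Since $u$ vanishes on the sample, $\langle u,e\rangle=1$, and so $\|e\|_H^2\ge1/(6n)$. Summing $e$ over $X_2$ gives

$$
e(x_*)=\sqrt n\,\langle e,\phi\rangle=\sqrt n\,\|e\|_H^2\ge\frac1{6\sqrt n}.
$$

Hence, on an event of probability at least $1/5$,

$$
\|e\|_\rho^2\ge\frac1{72\,dn}\ge\frac{\log n}{72\,n^2}.\qquad\blacksquare
$$
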